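# The Price of the Exponent Grid in Sparse Signomial Classification and Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse signomial classification and regression (SSCR) of Lee, Kim and Jeong fits a signomial whose exponents are multiples of $1/T$. We ask how far its optimal training objective can be lowered by allowing real exponents within the same integer bounds. For $N$ observations in $[e^{-R},e^R]^n$, put $\eta=N(N+R)/T$ and $m=\min\{n,N\}$. We prove that the relative improvement is $O(\eta^2\log 2m)$, however close the observations are to each other. For exponent vectors in the unit simplex, large $N$ and $\eta\le 1/m$, we construct regression instances that attain this order, including the logarithm. For the unit $\ell_1$-ball, large $N$ and $\eta\le1$, we obtain the lower bound $\Omega(\eta^2)$. The main tool is a multivariate form of Newman's inequality that bounds the singular values of the Hessian of an exponential sum.

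## 1 Introduction

A *signomial* is a linear combination of monomials with real exponents. Signomials are attractive in supervised learning because they are explicit formulas in the input variables. Lee, Kim and Jeong [10] train them by an $\ell_1$-regularized linear program, which they make finite by placing the exponents on a grid of mesh $1/T$. All their experiments use $T=100$. Other methods, such as ECSEL [11], work with real exponents. This raises the question of how much the grid costs.

By duality, the question is how large a real exponential sum can be between the points of a grid. Bhaskar, Tang and Recht [3] use this duality for sinusoids in one variable. For univariate polynomials, the classical results of Ehlich and Zeller [6] and Coppersmith and Rivlin [5] show that the number of equally spaced points must be quadratic in the degree. The derivative bounds needed for univariate exponential sums are due to Newman [12], with versions for finite intervals by Borwein and Erdélyi [4] and Erdélyi [7].

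In several variables, Kroó [9] constructs norming meshes for exponential sums in fixed dimension, and Becker et al. [2] give dimension-free bounds for polynomials of bounded degree on product sets. In SSCR the mesh is prescribed, the dimension may be large, and only the number of terms and the range of the data are known. Applying the univariate inequalities to one coordinate after another loses a factor $\min\{n,N\}$.

We reduce this factor to a logarithm, and we show that the logarithm cannot be removed in general. Section 2 defines the problem and describes the results. Section 3 proves the upper bound, section 4 constructs the examples, and section 5 lists what remains open.

## 2 An Overview of the Results

All constants implied by $O$, $\Omega$ and $\Theta$ are absolute.

### 2.1 The Gain from Real Exponents

Let $d_{min}\le0<d_{max}$, $L\ge1$ and $T\ge1$ be integers, and define

$$K=\{d\in\mathbb R^n: d_{min}\le d_j\le d_{max}\text{ for all }j,\ \|d\|_1\le L\},\qquad D=K\cap T^{-1}\mathbb Z^n .$$

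Write $x^d=\prod_j x_j^{d_j}$. We are given $N\ge 2$ observations $(x_i,y_i)$ with $x_i\in[e^{-R},e^R]^n$, where $R>0$. For a set $A$ of exponent vectors, let $\mathrm{opt}(A)$ be the infimum of

$$\|w\|_1+C\sum_{i=1}^N \mathrm{loss}(f(x_i),y_i)$$

over all finite sums $f(x)=b+\sum_{d\in A}w_dx^d$. The loss is $\max\{1-yf,0\}$ for classification and $\max\{|y-f|-\epsilon,0\}$ for regression. Thus $\mathrm{opt}(D)$ is the optimal value of problem (5) or (7) of [10].

The *gain* of an instance with $\mathrm{opt}(D)>0$ is $1-\mathrm{opt}(K)/\mathrm{opt}(D)$. Let $G$ be the supremum of the gain over all such instances with at most $N$ observations and all $C,\epsilon>0$. Put

$$\eta=\frac{N(N+R)}{T},\qquad m=\min\{n,N\}.$$

Theorem 1 shows that $G=O(\eta^2\log2m)$. Theorem 2 gives lower bounds, for $N$ above an absolute constant, in the two fractional settings of [10]. Both have $L=d_{max}=1$.

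* If $d_{min}=0$, as in section 2.3 of [10], then $G=\Theta(\eta^2\log 2m)$ for $\eta\le1/m$.
* If $d_{min}=-1$, as in the experiments of [10], then $G$ lies between $\Omega(\eta^2)$ and $O(\eta^2\log2m)$ for $\eta\le1$.

### 2.2 Motivation and Significance

The upper bound limits what any finer grid, or any continuous search over $K$, can achieve on the SSCR objective. A resolution $T$ of order $N(N+R)\sqrt{\log(2m)/\delta}$ makes the gain at most $\delta$. In both settings above, order $N(N+R)/\sqrt\delta$ is necessary for small $\delta$. Moreover, $G\to1$ when $N\to\infty$ and $T=o(N(N+R))$.

The bounds also quantify the observation in [10] that SSCR is not very sensitive to numeric ranges. Their order does not depend on $R$ as long as $R\le N$, that is, for data between $e^{-N}$ and $e^N$. On the other hand, the lower bounds hold for every $R>0$, so narrowing the range of the data does not remove the quadratic dependence on $N$.

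## 3 An Upper Bound on the Gain

The column generation problem of [10] maximizes a function $z(d)=\sum_{i=1}^Na_ix_i^d$ over $D$. We show that a maximizer over $K$ can be rounded to $D$ with little loss. The reason is that $z$ cannot be strongly concave in many directions at once.

### 3.1 A Multivariate Newman Inequality

Let $s_1(X)\ge s_2(X)\ge\cdots$ denote the singular values of a matrix $X$. In the following setting, Newman's inequality [12] bounds each entry of the Hessian by $O(\Lambda^2)$. We show that the median singular value is only $O(\Lambda^2/k)$. The use of a Laplace transform and a Blaschke product follows Newman. Here they serve to count the zeros of a determinant.

**Proposition 1** *Let $u_1,\dots,u_N\in\mathbb R^k_+$ satisfy $\sum_iu_{ij}\le\Lambda$ for every $j$. Let $z(p)=\sum_ia_ie^{-u_i\cdot p}$ have real coefficients and satisfy $|z|\le1$ on $\mathbb R^k_+$. Then*

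$$s_j(\nabla^2z(0))=O(\Lambda^2k^3/j^4),\qquad j=1,\dots,k.$$

**Proof** Fix the $u_i$, and let $\mathcal H$ be the set of matrices $\nabla^2z(0)$ over all such $z$. It is compact, convex and symmetric about $0$. It also contains $\nabla^2z(p)$ for $p\ge0$, because the translate $z(p+\cdot)$ is again admissible.

Choose $z$ and $r$ to maximize $r^4s_r(\nabla^2z(0))$, and put $\sigma=s_r(\nabla^2z(0))$. We may assume $\sigma>0$. Since $r\le k$, it suffices to show that $\sigma=O(\Lambda^2k^2/r^3)$.

Every $X\in\mathcal H$ has $s_j(X)\le\sigma(r/j)^4$. By Weyl's inequality, every $X\in\mathcal H+\mathrm i\mathcal H$ has $s_j(X)\le32\sigma(r/j)^4$. For such $X$ and $\beta>0$, comparison with an integral gives

$$\log|\det(I+\beta X/\sigma)|\le\sum_{j\ge1}\log\bigl(1+32\beta(r/j)^4\bigr)=O(r\beta^{1/4}).\tag{1}$$

Define

$$g(p)=\frac12\int_0^\infty e^{-t}z(tp)\,dt=\frac12\sum_i\frac{a_i}{1+u_i\cdot p},\qquad H(p)=\nabla^2g(p)=\sum_i\frac{a_iu_iu_i^{\top}}{(1+u_i\cdot p)^3}.$$

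Then $|g|\le1/2$ on $\mathbb R_+^k$ and $H(0)=\nabla^2z(0)$. After changing the sign of $z$ if necessary, at least $r/2$ eigenvalues of $H(0)$ are at most $-\sigma$.

For real $\lambda$, the average of $\log|1+\lambda/\theta|$ over $\theta\in[\sigma/4,\sigma/2]$ is at least $-O(\min\{1,|\lambda|/\sigma\})$. This is immediate for $|\lambda|\le\sigma/8$, and otherwise follows from the local integrability of the logarithm. Since $\sum_j\min\{1,(r/j)^4\}\le2r$, we can fix $\theta\in[\sigma/4,\sigma/2]$ with

$$\log|\det(I+H(0)/\theta)|\ge-O(r).\tag{2}$$

We next show that many eigenvalues stay below $-\theta$ near the origin. Fix $p\ge0$ with $\|p\|_1\le r/\Lambda$, and put $\lambda_i=u_i\cdot p$, so that $\sum_i\lambda_i\le r$. Consider the rational function

$$F(\zeta)=\det\bigl(I+H(\zeta p)/\theta\bigr)\prod_i\left(\frac{1+\lambda_i\zeta}{1+\lambda_i(2-\zeta)}\right)^3 .$$

The summands of $H$ have rank at most one, so the determinant is affine in each of the quantities $(1+\lambda_i\zeta)^{-3}$. Hence $F$ is holomorphic and bounded on $\operatorname{Re}\zeta\le1$. By (2) and $\sum_i\lambda_i\le r$, we have $\log|F(0)|\ge-O(r)$.

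On the line $\operatorname{Re}\zeta=1$ the product has modulus one, and

$$H(\zeta p)=\int_0^\infty\frac{t^2e^{-t/\zeta}}{2\zeta^3}\,\nabla^2z(tp)\,dt .$$

The scalar kernel has $L_1$-norm $|\zeta|^3$, so $H(\zeta p)\in|\zeta|^3(\mathcal H+\mathrm i\mathcal H)$. By (1), $\log|F(\zeta)|\le O(r|\zeta|^{3/4})$ on this line.

Let $Z$ be the number of zeros of $F$ in $(0,\delta]$, counted with multiplicity, where $0<\delta<1$. Jensen's formula for the half-plane gives

$$Z\log\frac1\delta\le\frac1\pi\int_{-\infty}^{\infty}\frac{\log|F(1+\mathrm iy)|}{1+y^2}\,dy-\log|F(0)|\le O(r).$$

Fix an absolute constant $\delta$ for which this yields $Z\le r/4$. As $t$ increases from $0$ to $\delta$, an eigenvalue of $H(tp)$ can reach $-\theta$ only at a zero of $F$. The number of eigenvalues that do so is at most the multiplicity of that zero. Hence $H(\delta p)$ has at least $r/4$ eigenvalues strictly below $-\theta$.

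This conclusion holds for $H$ at every point of the cube $[0,\ell]^k$, where $\ell=\delta r/(k\Lambda)$. Let $q$ be the center of the cube, and let $\hat p$ minimize $g(p)+\frac\theta2\|p-q\|_2^2$ over it. The principal submatrix of $H(\hat p)+\theta I$ on the coordinates with $0<\hat p_j<\ell$ is positive semidefinite. So at least $r/4$ coordinates of $\hat p$ equal $0$ or $\ell$, and

$$\frac\theta2\cdot\frac r4\cdot\frac{\ell^2}4\le g(q)-g(\hat p)\le1 .$$

It follows that $\sigma\le4\theta\le128/(r\ell^2)=O(\Lambda^2k^2/r^3)$. QED.

### 3.2 Rounding the Exponents

To pass from the orthant to $K$, we use Turán's inequality in the form of [8, Lemma 12.2]. It states that a linear combination $\varphi$ of $N$ functions $e^{-\lambda t}$ with $\lambda\ge0$ satisfies

$$|\varphi(t)|\le(2et)^N\max_{[0,1]}|\varphi|\le e^{2Nt}\max_{[0,1]}|\varphi|,\qquad t\ge1.\tag{3}$$

**Lemma 1** *Suppose that $z(d)=\sum_{i=1}^Na_ix_i^d$ satisfies $|z|\le1$ on $K$. For $d\in K$, every $k\times k$ principal submatrix $X$ of $\nabla^2z(d)$ satisfies $s_{\lceil k/2\rceil}(X)=O(N^2(N+R)^2/k)$.*

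**Proof** Assume that the indices of $X$ are $1,\dots,k$. Put $v_0=-d/(2L)$. Then $d+v_0\in K$ and $\|d+v_0\|_1\le L-1/2$. Since $d_{max}-d_{min}\ge1$, for each $j\le k$ there is a sign $\tau_j$ such that $v_j=v_0+\tau_je_j/2$ satisfies $d+v_j\in K$. Also put $v_{k+1}=\dots=v_{2k}=v_0$. All these vectors have $\ell_1$-norm at most $1$. Define

$$\tilde z(p)=\exp\Bigl(-(R+2N)\sum_{j=1}^{2k}p_j\Bigr)\,z\Bigl(d+\sum_{j=1}^{2k}p_jv_j\Bigr).$$

For $q\ge0$ with $\|q\|_1=1$, the function $e^{-Rt}z(d+t\sum_jq_jv_j)$ has nonpositive exponents. It is bounded by $1$ on $[0,1]$ because $K$ is convex. So (3) gives $|\tilde z|\le1$ on $\mathbb R^{2k}_+$, and Proposition 1 applies with $\Lambda=2N(N+R)$.

Let $P$ have the columns $\tau_j(e_j-e_{k+j})$, $j\le k$. The exponential factor is constant in these directions, so $X=4P^{\top}\nabla^2\tilde z(0)P$. Since $s_1(P)^2=2$, the bound follows. QED.

The rounding argument is in the spirit of Beck and Fiala [1], in that it exploits the freedom left in the fractional coordinates.

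**Theorem 1** *There is an absolute constant $c$ such that, with $\rho=c\,\eta^2\log2m$, every $z(d)=\sum_{i=1}^Na_ix_i^d$ satisfies*

$$\max_D|z|\ge(1-\rho)\max_K|z|.\tag{4}$$

*If $\rho<1$, every signomial with exponents in $K$ agrees on the data with a signomial with exponents in $D$ whose norm $\|w\|_1$ is at most $1/(1-\rho)$ times as large. In all cases $G\le\rho$.*

**Proof** Normalize so that $\max_K|z|=z(d^*)=1$. Take a closed cell of the grid that contains $d^*$ and lies in $[d_{min},d_{max}]^n$. The cell lies in an orthant, so its intersection $K'$ with $K$ is the cell cut by one linear inequality.

Call $d_j$ *fractional* if $Td_j\notin\mathbb Z$. The function $z$ depends only on the $N$ linear forms $d\cdot\log x_i$. Fixing their values and passing to a vertex of the resulting section of $K'$, we may assume that $d^*$ has at most $\min\{n,N+1\}\le2m$ fractional coordinates.

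Let $\Psi(d)=\sum_j\{Td_j\}(1-\{Td_j\})$, where the braces denote fractional parts. On the cell, $\Psi$ is a quadratic polynomial with Hessian $-2T^2I$. Let $\hat d$ maximize

$$z(d)-c\,\eta^2\log(1+\Psi(d))$$

over $K'$, and suppose that $\hat d$ has $k\ge1$ fractional coordinates.

If $\|\hat d\|_1<L$, every small change of these coordinates is feasible. If $\|\hat d\|_1=L$, then $k\ge2$ because $TL$ is an integer, and all small changes in a subspace of dimension $k-1$ are feasible. In both cases we have a subspace of dimension at least $\lceil k/2\rceil$. For $v$ in this subspace, the second-order optimality condition and the concavity of the logarithm give

$$v^{\top}\nabla^2z(\hat d)v\le-\frac{2c\,\eta^2T^2}{1+k/4}\|v\|_2^2\le-\frac{c\,N^2(N+R)^2}{k}\|v\|_2^2 .$$

For large $c$ this contradicts Lemma 1. Hence $\hat d\in D$. Comparison with $d^*$ gives $z(\hat d)\ge1-c\,\eta^2\log(1+m/2)$, which proves (4).

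Suppose that $\rho<1$. By (4) and the separation theorem, for each $d\in K$ the vector $(1-\rho)(x_i^d)_{i\le N}$ is a convex combination of the vectors $\pm(x_i^{d'})_{i\le N}$ with $d'\in D$. Substituting these representations term by term gives the required signomial, with the same losses. Thus $\mathrm{opt}(D)\le\mathrm{opt}(K)/(1-\rho)$, and $G\le\rho$. For $\rho\ge1$ this last bound is trivial. QED.

## 4 Worst-Case Performance of SSCR

Throughout this section, $L=d_{max}=1$, $d_{min}\in\{-1,0\}$, and $N$ exceeds a sufficiently large absolute constant. We first reduce the construction of instances to that of exponential sums. We then show how one exponential sum can imitate many rapidly varying functions at once, and use this to build the examples.

### 4.1 From Exponential Sums to Regression Instances

Let $\mathcal E(M)$ be the set of locally uniform limits of real sums $\sum_{i=1}^Ma_ie^{u_i\cdot d}$ with $\|u_i\|_\infty\le R$.

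**Lemma 2** *Let $z\in\mathcal E(\lfloor N/5\rfloor)$, and let $d^*\in K$ satisfy $d^*_n\ge3/4$ and $z(d^*)>0$. If $\max_D|z|\le(1-\gamma)z(d^*)$, then $G\ge\gamma$.*

**Proof** The quartic $q(t)=1-(1-(t/d_n^*)^2)^2$ maps $[-1,1]$ into $[0,1]$, with $q(0)=0$ and $q(d_n^*)=1$. The product $q(d_n)z(d)$ is the limit of

$$q\bigl((e^{\xi d_n}-1)/\xi\bigr)\,z\bigl((1-4\xi/R)d\bigr)$$

as $\xi\downarrow0$. So it belongs to $\mathcal E(N)$, and it vanishes at $0$.

Fix $\gamma'<\gamma$. Approximate this product by an $N$-term sum, adjust one coefficient slightly, and rescale. We obtain $\tilde z(d)=\sum_ia_ix_i^d$ with $x_i\in[e^{-R},e^R]^n$ and

$$\sum_ia_i=0,\qquad\tilde z(d^*)=1,\qquad\max_D|\tilde z|\le1-\gamma'.$$

Take $y_i=x_i^{d^*}$ and $C=\|a\|_\infty/(1-\gamma')$. A single monomial fits the data, so $\mathrm{opt}(K)\le1$. Every $f$ with exponents in $D$ satisfies

$$1=\sum_ia_iy_i\le(1-\gamma')\|w\|_1+\|a\|_\infty\sum_i\mathrm{loss}(f(x_i),y_i)+\epsilon\|a\|_1 .$$

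Hence $\mathrm{opt}(D)\ge(1-\epsilon\|a\|_1)/(1-\gamma')$. Let $\epsilon\to0$ and then $\gamma'\to\gamma$. QED.

### 4.2 Simultaneous Approximation

Set

$$M=\lfloor N/25\rfloor,\qquad\Lambda=M(M+R)/2000,\qquad\alpha=M^{-1/6}.$$

Our building block is the normalized Bessel function

$$\psi(t)=\frac{24}{2\pi\mathrm i}\int_{\operatorname{Re}\zeta=1}e^{\zeta-t/\zeta}\zeta^{-5}d\zeta=24\sum_{j\ge0}\frac{(-t)^j}{j!\,(j+4)!}=1-\frac t5+\frac{t^2}{60}-\cdots .$$

For $t\ge0$ we have

$$\int_{-\infty}^\infty(1+y^2)^{-5/2}e^{-t/(1+y^2)}dy=O((1+t)^{-2}),\tag{5}$$

so $\psi(t)$ and $\psi'(t)$ are $O((1+t)^{-2})$. By Poisson's integral [13], $\psi(t)$ is the mean of $\cos(2x\sqrt t)$ for the density proportional to $(1-x^2)^{7/2}$ on $[-1,1]$. Hence $\sup_{t\ge1/2}\psi(t)<1$.

The point of the next lemma is that the number of terms does not grow with the number of functions being approximated.

**Lemma 3** *Let $1\le k\le M^{1/36}$, and let $t_1,\dots,t_\nu$ be linear forms in $p\in\mathbb R^k$, where $\nu\le2k$. Suppose that all coefficients of each $t_l$ are at least $1/k$, and all coefficients of $\sum_lt_l$ are at most $6$. Put*

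$$\Sigma=\{p\in\mathbb R_+^k:\|p\|_1\le2\Lambda\},\qquad B=\{p\in\mathbb C^k:\|p\|_1\le1\}.$$

*There is a real linear space $V$ of entire functions, real on $\mathbb R^k$, with the following properties.*

1. *For every $Y\in V$, the function $d\mapsto Y(\Lambda d)$ belongs to $\mathcal E(M)$.*
2. *Each $\psi(t_l(p))$ is within $O(\alpha)$ of some member of $V$, uniformly on $\Sigma\cup B$.*
3. *If $k=\nu=1$ and $t_1=p$, the members of $V$ have the form $e^{-\lambda p}P(p)$, where $P$ is a polynomial of degree less than $M$ and $0\le\lambda\Lambda\le R/2$.*

**Proof** Put $J=\lfloor M^{1/3}\rfloor$ and $\omega_l=2\pi\mathrm iJl$, so that $|\omega_l|\le4\pi kJ\le M/20$. Define

$$\Phi(p,\zeta)=\exp\Bigl(-\sum_lt_l(p)\Bigl(\frac1{\zeta-\omega_l}+\frac1{\zeta+\omega_l}\Bigr)\Bigr).$$

The exponent is linear in $p$, with real coefficients when $\zeta$ is real. For $|\zeta|\ge M/10$, these coefficients have modulus at most $24/|\zeta|$. On $\operatorname{Re}\zeta=1$ each fraction has positive real part and modulus at most $1$, so $\Phi=O(1)$ there for $p\in\mathbb R_+^k\cup B$.

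Fix $l$, and put

$$\chi(\zeta)=\frac{12}{(\zeta-\omega_l)^5}+\frac{12}{(\zeta+\omega_l)^5},\qquad I(p)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\zeta=1}e^\zeta\chi(\zeta)\Phi(p,\zeta)\,d\zeta .$$

We first compare $I$ with $\psi(t_l)$. In the two terms of $\chi$, substitute $\zeta=\pm\omega_l+1+\mathrm iy$, and note that $e^{\omega_l}=1$. One fraction in the exponent contributes $-t_l/(1+\mathrm iy)$. For $|y|\le J$, all the others together contribute $O(\|p\|_1/J)$. Therefore

$$|I(p)-\psi(t_l(p))|=O(\|p\|_1/J+J^{-4}),\qquad p\in\mathbb R_+^k\cup B .$$

For real $p\ge0$ with $\|p\|_1>J^{1/2}$, we have $t_l\ge J^{1/2}/k$. Then (5) shows that both $I(p)$ and $\psi(t_l(p))$ are $O(k^2/J)$. The two estimates together give $I-\psi(t_l)=O(\alpha)$ on $\mathbb R_+^k\cup B$.

It remains to replace $e^\zeta$ by a rational function $E(\zeta)$ with a single pole.

*Case $R>M$.* Take $E(\zeta)=(1-\zeta/M)^{-M}$. On the line of integration, $|E|\le4$ and $|E-e^\zeta|=O(|\zeta|^2/M)$. So the replacement changes $I$ by $O(k^2J^2/M)=O(\alpha)$.

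Closing the contour to the right shows that the new integral is a real linear combination of the $\zeta$-derivatives of $\Phi$ of orders less than $M$ at $\zeta=M$. Let $V$ be their span. By finite differences, each member of $V$ is a limit of combinations of $\Phi(p,\zeta)$ at $M$ real points $\zeta$ near $M$. Property 1 follows from $25\Lambda/M\le R/2$.

*Case $R\le M$.* Closing the contour to the left, write $I$ as an integral over the circle $|\zeta|=M/10$. Take for $E$ the Taylor polynomial of $e^\zeta$ of degree $M-1$. On the circle, $|E-e^\zeta|\le2(e/10)^M\le2e^{-M}$. For $p\in\Sigma\cup B$ we also have $|\Phi|\le e^{480\Lambda/M}\le e^{M/2}$. So the replacement changes $I$ by $O(Me^{-M/2})$.

The new integral is a residue at infinity. It is a real linear combination of the $\xi$-derivatives of $\Phi(p,1/\xi)$ of orders less than $M$ at $\xi=0$. Let $V$ be their span. Finite differences again give property 1, since the exponents tend to zero with $\xi$.

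In both cases $V$ does not depend on $l$, and property 3 follows from the form of the derivatives. QED.

We record the univariate case. Let $\phi$ be the approximation to $\psi$ given by Lemma 3 with $k=\nu=1$ and $t_1=p$. On $[0,1/2]$ we have $-1/5\le\psi'\le-11/60$, so Cauchy's estimate gives $-1\le\phi'\le-1/6$ there. On $[1/2,2\Lambda]$ we have $\phi\le1-\Omega(1)$, while $\phi(0)=1+O(\alpha)$.

Hence there is an absolute constant $\delta_0\in(0,1/4]$ such that, for every $t^*\in[0,\delta_0]$, the function $W(t)=(\phi(t)-\phi(t^*))^2$ satisfies

$$W(t^*)=0,\qquad\Omega\bigl(\min\{1,(t-t^*)^2\}\bigr)\le W(t)\le O(1)\quad\text{for }0\le t\le2\Lambda.\tag{6}$$

By property 3, every polynomial of degree at most two in $\phi(\Lambda\,\cdot)$ belongs to $\mathcal E(3M)$.

### 4.3 Lower Bounds

Part (a) of the next theorem uses one variable. Its polynomial counterpart, which is the limit $R\to0$, is classical [5, 6]. Part (b) shows that additional variables increase the gain.

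**Theorem 2** *Let $L=d_{max}=1$, and let $N$ exceed a sufficiently large absolute constant. Regression instances give the following bounds.*

*(a) If $d_{min}\in\{-1,0\}$, then $G=\Omega(\min\{1,\eta^2\})$ and $G\ge1-O(\eta^{-2}+N^{-1/6})$.*

*(b) If $d_{min}=0$ and $\eta\le1$, then $G=\Omega\bigl(\eta^2\log(2\min\{m,1/\eta\})\bigr)$.*

**Proof** Put $h=\Lambda/T$, so that $h=\Theta(\eta)$ and $h\le\eta$.

(a) Let $t=\Lambda(1-d_n)$. On $D$, this is a multiple of $h$ in $[0,2\Lambda]$. If $h\le\delta_0$, take $t^*=h/2$ and $z=1-cW(t)$ with a small constant $c>0$. Then $z=1$ at $d^*=(1-1/(2T))e_n$, and (6) gives $0\le z\le1-\Omega(h^2)$ on $D$. If $h>\delta_0$, use the same construction for the least multiple $T'$ of $T$ with $\Lambda/T'\le\delta_0$. Its grid contains $D$, and $\Lambda/T'\ge\delta_0/2$. Lemma 2 gives the first bound.

For the second bound, apply Lemma 2 to $z=\phi(t)(\phi(0)-\phi(t))$. This function is zero at $t=0$, is $O(h^{-2}+\alpha)$ for $h\le t\le2\Lambda$, and is $\Omega(1)$ at $t=1/2$.

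(b) By (a), we may assume that $\min\{m,1/\eta\}$ exceeds a large constant. Let $k=2^{S+1}-2$ be the largest number of this form with

$$k\le\min\{n-1,\ M^{1/36},\ h^{-1/5}\}.$$

Then $k$ is large and $S=\Omega(\log(2\min\{m,1/\eta\}))$. It suffices to prove that $G=\Omega(Sh^2)$.

Put $p_j=\Lambda d_j$ for $j\le k$, and divide these indices into blocks $B_1,\dots,B_S$ with $|B_s|=2^s$. Let $\bar p_s$ be the mean of $p$ on $B_s$. The sum of the variances within the blocks is

$$Q(p)=\sum_{s=1}^S2^{-s}\sum_{j\in B_s}(p_j-\bar p_s)^2 .$$

Let $p^*$ equal $h/2$ on half of each block and $0$ on the other half. For $p\in h\mathbb Z^k$, the entries of $p-p^*$ in opposite halves of a block differ by at least $h/2$. Hence

$$Q(p-p^*)\ge Sh^2/16,\qquad p\in h\mathbb Z^k.\tag{7}$$

We first find a function that behaves like $Q$ near the origin and is bounded independently of $S$. Define

$$\kappa_s=\frac1k\sum_{j=1}^kp_j+\sum_{s'>s}\bar p_{s'}\quad(0\le s\le S),\qquad t_j=\kappa_s+p_j\quad(j\in B_s),$$

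$$U(p)=60\sum_{s=1}^S\Bigl(2^{-s}\sum_{j\in B_s}\psi(t_j)-\psi(\kappa_{s-1})\Bigr).$$

The mean of the $t_j$ on $B_s$ is $\kappa_{s-1}=\kappa_s+\bar p_s$. Taylor's theorem at $\kappa_{s-1}$, together with $Q(p)\le\|p\|_1^2$, gives

$$U(p)=Q(p)+O(\|p\|_1^3),\qquad p\ge0,\ \|p\|_1\le1.\tag{8}$$

For arbitrary $p\ge0$, compare both parts of the $s$th summand with $\psi(\kappa_s)$. The decay of $\psi$ and $\psi'$ shows that this summand is

$$O\Bigl(\frac{\min\{1,\bar p_s\}}{(1+\kappa_s)^2}\Bigr)=O\Bigl(\int_{\kappa_s}^{\kappa_{s-1}}\frac{dt}{(1+t)^2}\Bigr).$$

The intervals of integration do not overlap, so $U=O(1)$ on $\mathbb R_+^k$.

Next apply Lemma 3 to the $k+S$ forms $t_1,\dots,t_k,\kappa_0,\dots,\kappa_{S-1}$. Their coefficients are at least $1/k$. For $j\in B_s$, the coefficient of $p_j$ in their sum is

$$(k+S)/k+1+2^{-s}(2^s-2+s)\le6 .$$

We obtain $Y_0\in V$ within $O(k\alpha)$ of $U$, and $Y_j\in V$ within $O(\alpha)$ of $\psi(t_j)$ for $1\le j\le k$, all on $\Sigma\cup B$.

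The map $p\mapsto(t_1,\dots,t_k)$ has an inverse whose $\ell_\infty$ operator norm is at most $5$. Indeed, the block means of the $t_j$ give $\kappa_0,\dots,\kappa_{S-1}$, and their differences give $\bar p_s$ for $s<S$. The identity

$$\kappa_{S-1}=(1+2^S/k)\bar p_S+\sum_{s<S}2^s\bar p_s/k$$

gives $\bar p_S$, and then $p_j=t_j-\kappa_{s-1}+\bar p_s$. By Cauchy's estimate, the Jacobian of $(Y_1,\dots,Y_k)$ at $0$ differs from $-1/5$ times this map by $O(k\alpha)$ in operator norm. Since $k\alpha\le k^{-5}$, the Jacobian also has an inverse of norm $O(1)$.

At $0$, the gradient of $Q(p-p^*)$ has entries $O(h)$, and that of $Y_0$ has entries $O(k\alpha)$. So we can choose

$$Y=Y_0+\beta_0+\sum_{j=1}^k\beta_jY_j,\qquad\sum_{j=0}^k|\beta_j|=O(kh+k^2\alpha)=O(k^{-4}),$$

with the same value and gradient at $0$ as $Q(p-p^*)$. In particular, $Y=O(1)$ on $\Sigma$.

The entire function $Y(p)-U(p)-Q(p-p^*)+Q(p)$ is $O(k^{-4})$ on $B$, and its value and gradient at $0$ vanish. The Schwarz lemma and (8) give

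$$|Y(p)-Q(p-p^*)|=O\bigl((k^{-4}+\|p\|_1)\|p\|_1^2\bigr),\qquad p\ge0,\ \|p\|_1\le1.\tag{9}$$

Since $Q\ge0$, it follows that $Y(p)\ge-O(\min\{1,\|p\|_1^2\})$ on $\Sigma$.

Finally, take $t^*=\|p^*\|_1=kh/4$ in (6), and put $F(p)=Y(p)+A\,W(\sum_jp_j)$ with a large absolute constant $A$. Consider $p\in\Sigma\cap h\mathbb Z^k$.

* If $\|p\|_1>kh$, then (6) gives $F(p)\ge\min\{1,\|p\|_1^2\}\ge k^2h^2\ge Sh^2$.
* If $\|p\|_1\le kh$, then (7), (9) and $kh\le k^{-4}$ give $F(p)\ge Sh^2/16-O(h^2/k^2)$.

By (9), we also have $F(p^*)=O(h^2/k^2)$. Thus $Sh^2/20\le F(p)-F(p^*)\le O(1)$ at all these grid points.

Since $d_{min}=0$, every $d\in D$ gives such a point $p$. For a small constant $c>0$, the function $z(d)=1-c\,(F(p)-F(p^*))$ therefore satisfies $0\le z\le1-\Omega(Sh^2)$ on $D$. It equals $1$ at $d^*=(p^*/\Lambda,0,\dots,0,3/4)\in K$, and it belongs to $\mathcal E(5M)$. Lemma 2 gives $G=\Omega(Sh^2)$. QED.

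## 5 Concluding Remarks

Real exponents lower the optimal SSCR objective by a relative amount of at most $O(\eta^2\log2m)$. For exponents in the unit simplex, large $N$ and $\eta\le1/m$, this order is exact in the number of observations, the range, the dimension and the resolution.

A logarithmic gap remains in two cases. We do not know whether the logarithm is needed for $d_{min}=-1$ and $L=1$. For $d_{min}=0$, our bounds differ when $\log(1/\eta)$ is much smaller than $\log m$. In addition, the upper bound covers both learning tasks, but the examples are regression instances.

The results concern the worst-case training objective, and the constants have not been optimized. They do not compare the test errors or the numbers of terms obtained with real and with grid exponents.

## References

[1] J. Beck and T. Fiala, "Integer-making" theorems, Discrete Applied Mathematics **3** (1981) 1–8.

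[2] L. Becker, O. Klein, J. Slote, A. Volberg and H. Zhang, Dimension-free discretizations of the uniform norm by small product sets, arXiv:2310.07926.

[3] B. N. Bhaskar, G. Tang and B. Recht, Atomic norm denoising with applications to line spectral estimation, arXiv:1204.0562.

[4] P. Borwein and T. Erdélyi, Newman's inequality for Müntz polynomials on positive intervals, Journal of Approximation Theory **85** (1996) 132–139.

[5] D. Coppersmith and T. J. Rivlin, The growth of polynomials bounded at equally spaced points, SIAM Journal on Mathematical Analysis **23** (1992) 970–983.

[6] H. Ehlich and K. Zeller, Schwankung von Polynomen zwischen Gitterpunkten, Mathematische Zeitschrift **86** (1964) 41–44.

[7] T. Erdélyi, Markov–Nikolskii type inequalities for exponential sums on finite intervals, Advances in Mathematics **208** (2007) 135–146.

[8] T. Erdélyi, Inequalities for exponential sums, arXiv:1602.02315.

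[9] A. Kroó, Bernstein–Markov type inequalities and discretization of norms, Dolomites Research Notes on Approximation **14** (2021) 66–73.

[10] K. Lee, N. Kim and M. K. Jeong, Sparse signomial classification and regression, RUTCOR Research Report RRR 1-2010, Rutgers University, 2010.

[11] A. Lumadjeng, I. Birbil and E. Acar, ECSEL: Explainable classification via signomial equation learning, arXiv:2601.21789.

[12] D. J. Newman, Derivative bounds for Müntz polynomials, Journal of Approximation Theory **18** (1976) 360–362.

[13] G. N. Watson, A Treatise on the Theory of Bessel Functions (2nd ed.), Cambridge University Press, Cambridge, 1944.
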